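# A Short Convergence Proof for an Anti-Delay Distributed Optimization Protocol With Coupled Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zou *et al.* showed that a scattering-based protocol with damping gain $k>1$ drives second-order agents to the minimizer of a sum of $\omega$-strongly convex functions under a feasible coupled equality constraint. The graph is undirected and connected, and the delays are arbitrary constants. This article gives a short, self-contained proof of that theorem. A single inequality, stating that the distance between two closed-loop solutions cannot grow, is used twice. Comparison with a constant solution makes the position error square integrable, and comparison of a solution with its own time shift makes it uniformly continuous. Neither a pointwise bound on the received signals nor an invariance principle is needed. Under the same assumptions, the proof covers every gain $k\ge 1-\omega$, and an example shows that this threshold cannot be lowered in general.**

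***Index Terms*—Communication delays, constrained optimization, incremental passivity, multiagent systems, scattering transformation.**

## I. INTRODUCTION

Delays can destabilize a distributed optimization algorithm that converges under instantaneous communication. One remedy is the scattering transformation from teleoperation [2], [3], which makes a channel with constant delay passive. Hatanaka *et al.* [4] applied it to distributed optimization with first-order agents, and Li *et al.* [5] treated constrained problems without strict convexity. Zou *et al.* [1] then designed a protocol for second-order agents with a coupled equality constraint. Their main result, [1, Theorem 1], is the subject of this article.

These analyses share a difficulty. The energy stored in a channel controls the transmitted signals only in the mean-square sense, so a further argument is needed to pass from dissipation to convergence. In [4] and [5], an invariance principle for delay systems is invoked. As noted in [6], this step is delicate, because level sets of energy-like functionals need not bound the trajectories. In [1], the Lyapunov computation is followed by a second stability analysis. A difference equation is derived for each received signal, its eigenvalues are stated to lie inside the unit circle, and bounds on the received signals and accelerations are deduced so that Barbalat's lemma applies.

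A separate line of work compares solutions with each other. Primal–dual dynamics without delays are known to be nonexpansive [7]. Wang and Slotine [8] use the channel energy of the differential displacement between neighboring solutions to study contraction under delays. For general nonlinear systems, they assume the bound needed for Barbalat's lemma. Comparing a solution with its time shift is a classical source of regularity for contraction semigroups [9].

We combine these ideas. The functional below is a two-solution version of those in [1] and [4], in the spirit of [8], and the constant solution is adapted from [4]. The contributions are as follows.

1) We show that the dissipation inequality, applied to a time shift, already supplies the regularity that Barbalat's lemma requires. This removes the entire second stage of the proof in [1].
2) We obtain the inequality by subtracting two solutions, so that no equilibrium offsets enter the computation. No result of [1] is used.
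3) Under the assumptions of [1], the same proof weakens $k>1$ to $k\ge1-\omega$, the best bound that depends on $\omega$ alone. It also admits zero delays, unequal weights in the two directions of an edge, and square-integrable channel histories.

Section II lists the tools, and Section III recalls the problem and the protocol. Section IV contains the whole proof. Section V gives three supplements on which the proof does not depend, and Section VI concludes.

*Notations:* $\mathbb R^+=[0,\infty)$, $\|\cdot\|$ is the Euclidean norm, and $\mathrm{col}(\cdot)$ stacks its arguments into a column.

## II. PRELIMINARIES

A continuously differentiable function $g$ is $\omega$-strongly convex, with $\omega>0$, if $(z-z')^{\mathrm T}(\nabla g(z)-\nabla g(z'))\ge\omega\|z-z'\|^2$ for all $z,z'$.

The graph $\mathcal G=\{\mathcal V,\mathcal E\}$ has nodes $\mathcal V=\{1,\dots,n\}$ and neighbor sets $\mathcal N_i$. It is undirected, so $\mathcal E$ contains $(j,i)$ whenever it contains $(i,j)$. Each $(i,j)\in\mathcal E$ carries a weight $a_{ij}>0$.

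We use three textbook facts.

- **(F1)** Let $\mathcal G$ be connected and let $c_{ij}=c_{ji}>0$ on its edges. If $\sum_i f_i=0$, then there are vectors $\eta_i$ with $\sum_{j\in\mathcal N_i}c_{ij}(\eta_i-\eta_j)=f_i$ for all $i$. Indeed, the Laplacian is symmetric and its kernel consists of the constant vectors.
- **(F2)** If $\phi\in L^2(\mathbb R)$, then $\|\phi(\cdot+h)-\phi\|_{L^2}\to0$ as $h\to0$.
- **(F3)** If $f$ is uniformly continuous on $\mathbb R^+$ and $\int_0^t f$ has a finite limit as $t\to\infty$, then $f(t)\to0$. This is Barbalat's lemma [10, Lemma 8.2].

## III. PROBLEM DESCRIPTION

### A. Constrained Optimization

Agent $i$ has dynamics
$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_i,v_i,u_i\in\mathbb R^d. \tag{1}$$
It holds a function $g_i:\mathbb R^d\to\mathbb R$ and data $A_i\in\mathbb R^{l\times d}$, $b_i\in\mathbb R^l$. The network is to minimize $g=\sum_i g_i$ over $\chi=\{z:\sum_iA_iz=\sum_ib_i\}$. The assumptions are those of [1].

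*Assumption 1:* $\chi\ne\emptyset$.

*Assumption 2:* Each $g_i$ is continuously differentiable and $\omega$-strongly convex.

*Assumption 3:* $\mathcal G$ is undirected and connected.

By Assumptions 1 and 2, $g$ has a unique minimizer $z^*$ on $\chi$.

### B. Protocol and Closed-Loop System

With $s_i=x_i+v_i$, the protocol of [1] is
$$
\begin{aligned}
u_i&=-kv_i-\nabla g_i(s_i)-A_i^{\mathrm T}\lambda_i-\sum_{j\in\mathcal N_i}a_{ij}\big(s_i-r^s_{ij}+\beta_i-r^\beta_{ij}\big),\\
\dot\lambda_i&=A_is_i-b_i-\sum_{j\in\mathcal N_i}a_{ij}\big(\lambda_i-r^\lambda_{ij}+\mu_i-r^\mu_{ij}\big),\\
\dot\beta_i&=\sum_{j\in\mathcal N_i}a_{ij}\big(s_i-r^s_{ij}\big),\qquad
\dot\mu_i=\sum_{j\in\mathcal N_i}a_{ij}\big(\lambda_i-r^\lambda_{ij}\big).
\end{aligned}\tag{2}
$$
Put $y_i=\mathrm{col}(s_i,\lambda_i,\beta_i,\mu_i)$ and $r_{ij}=\mathrm{col}(r^s_{ij},r^\lambda_{ij},r^\beta_{ij},r^\mu_{ij})$; the latter is called $\mu_{ij}$ in [1]. Then (1) and (2) read
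$$\dot x_i=v_i=s_i-x_i, \tag{3a}$$
$$\dot y_i=\mathrm{col}\big((1-k)v_i-\nabla g_i(s_i)-A_i^{\mathrm T}\lambda_i,\;A_is_i-b_i,\;0,\;0\big)+\sum_{j\in\mathcal N_i}\gamma_{ij}, \tag{3b}$$
$$\gamma_{ij}=a_{ij}E(y_i-r_{ij}),\qquad E=\begin{bmatrix}-I_{d+l}&-I_{d+l}\\ I_{d+l}&0\end{bmatrix}. \tag{3c}$$
Note that $\xi^{\mathrm T}E\xi\le0$ for every $\xi$. The signals $r_{ij}$ are determined by the scattering transformation
$$\phi^{\to}_{ij}=\frac{r_{ij}-\gamma_{ij}}{\sqrt2},\qquad \phi^{\leftarrow}_{ij}=\frac{r_{ij}+\gamma_{ij}}{\sqrt2},\qquad \phi^{\leftarrow}_{ij}(t)=\phi^{\to}_{ji}(t-T_{ij}), \tag{4}$$
where $T_{ij}\ge0$ is the constant delay from agent $j$ to agent $i$.

*Definition 1:* A *solution* consists of locally absolutely continuous $x_i,y_i$ and locally square-integrable $r_{ij}$ on $\mathbb R^+$, together with square-integrable histories of $\phi^\to_{ij}$ on $[-T_{ji},0)$, such that (3) and (4) hold almost everywhere on $\mathbb R^+$.

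Initially empty channels correspond to zero histories. The system is time invariant, so shifting a solution by $t\mapsto t+h$, with $h>0$, gives another solution.

## IV. MAIN RESULTS

### A. Two Lemmas

*Lemma 1:* Let Assumption 2 hold, let $k\ge1-\omega$, and set $\kappa=k-1+2\omega>0$. Given two solutions, mark their difference by a tilde and define
$$Y(t)=\sum_i\big(\kappa\|\tilde x_i(t)\|^2+\|\tilde y_i(t)\|^2\big)+\sum_{(i,j)\in\mathcal E}\int_{t-T_{ji}}^t\|\tilde\phi^\to_{ij}(\iota)\|^2d\iota .$$
Then, for all $t\ge0$,
$$Y(t)+2\omega\int_0^t\sum_i\|\tilde x_i(\iota)\|^2d\iota\le Y(0). \tag{5}$$

*Proof:* The function $Y$ is locally absolutely continuous, and we differentiate it almost everywhere. By (4) and the symmetry of $\mathcal E$, the derivative of its second sum is
$$\sum_{\mathcal E}\big(\|\tilde\phi^\to_{ij}\|^2-\|\tilde\phi^\leftarrow_{ji}\|^2\big)=\sum_{\mathcal E}\big(\|\tilde\phi^\to_{ij}\|^2-\|\tilde\phi^\leftarrow_{ij}\|^2\big)=-2\sum_{\mathcal E}\tilde r_{ij}^{\mathrm T}\tilde\gamma_{ij}.$$
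In $\tilde y_i^{\mathrm T}\dot{\tilde y}_i$, the two terms containing $A_i$ cancel, and the gradient term is at most $-\omega\|\tilde s_i\|^2$. Hence
$$\tfrac12\dot Y\le\sum_i\big[\kappa\tilde x_i^{\mathrm T}\tilde v_i+(1-k)\tilde s_i^{\mathrm T}\tilde v_i-\omega\|\tilde s_i\|^2\big]+\sum_{\mathcal E}(\tilde y_i-\tilde r_{ij})^{\mathrm T}\tilde\gamma_{ij}.$$
The last sum is nonpositive by (3c). Since $\tilde s_i=\tilde x_i+\tilde v_i$, the bracket equals $-\omega\|\tilde x_i\|^2-(k-1+\omega)\|\tilde v_i\|^2$, which is at most $-\omega\|\tilde x_i\|^2$. Integration gives (5). $\square$

*Lemma 2:* Under Assumptions 1–3, there is a constant solution with $x_i=z^*$ for all $i$.

*Proof:* By optimality, $\nabla g(z^*)$ is orthogonal to the kernel of $\sum_iA_i$, so it equals $-\sum_iA_i^{\mathrm T}\lambda^*$ for some $\lambda^*$. Therefore the vectors
$$f_i=\mathrm{col}\big(-\nabla g_i(z^*)-A_i^{\mathrm T}\lambda^*,\;A_iz^*-b_i\big)$$
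sum to zero. Take $\eta_i$ from (F1) with $c_{ij}=a_{ij}a_{ji}/(a_{ij}+a_{ji})$, and set
$$x_i=z^*,\qquad y_i=\mathrm{col}(z^*,\lambda^*,\eta_i),\qquad r_{ij}=r_{ji}=\frac{a_{ij}y_i+a_{ji}y_j}{a_{ij}+a_{ji}}. \tag{6}$$
Then $v_i=0$ and
$$\gamma_{ij}=c_{ij}E(y_i-y_j)=-c_{ij}\,\mathrm{col}(\eta_i-\eta_j,0)=-\gamma_{ji}.$$
The right side of (3b) is thus $\mathrm{col}(f_i,0)-\mathrm{col}(f_i,0)=0$. Moreover, $\phi^\leftarrow_{ij}=\phi^\to_{ji}$, so (4) holds with constant histories. $\square$

### B. Convergence

*Theorem 1:* Let Assumptions 1–3 hold, let the delays be arbitrary nonnegative constants, and let $k\ge1-\omega$. Then every solution satisfies $x_i(t)\to z^*$ and $v_i(t)\to0$ as $t\to\infty$, for all $i\in\mathcal V$. In particular, this holds for every $k>1$, which is [1, Theorem 1].

*Proof:* First apply Lemma 1 to the given solution and the constant solution of Lemma 2. By (5), $\|x_i-z^*\|^2$ is bounded and integrable on $\mathbb R^+$.

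Next apply Lemma 1 to the given solution and its shift by $h>0$, and call the resulting functional $Y_h$. By (5),
$$\kappa\|x_i(t+h)-x_i(t)\|^2+\|s_i(t+h)-s_i(t)\|^2\le Y_h(0)\qquad\text{for all }t\ge0 .$$
As $h\to0$, we have $Y_h(0)\to0$. Its first sum vanishes in the limit because $x_i$ and $y_i$ are continuous at $0$. Its second sum does so by (F2), because $\phi^\to_{ij}$ is square integrable on $[-T_{ji},1]$. Hence $x_i$, $s_i$, and $v_i=s_i-x_i$ are uniformly continuous on $\mathbb R^+$.

Since $x_i$ is also bounded, $\|x_i-z^*\|^2$ is uniformly continuous, and (F3) gives $x_i(t)\to z^*$. Then $\int_0^tv_i=x_i(t)-x_i(0)$ converges, and (F3), applied to each component, gives $v_i(t)\to0$. $\square$

*Remark 1:* The proof in [1] obtains uniform continuity by bounding $\dot v_i$. This is why it needs the difference equations [1, (19), (20)] and their spectrum. Here the solution inherits a modulus of continuity from its initial segment, and the received signals need not even be bounded. The only property of $E$ used in Lemma 1 is $\xi^{\mathrm T}E\xi\le0$.

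## V. EXTENSIONS

### A. Existence of Solutions

Like its counterpart in [1], Theorem 1 is a statement about solutions. Lemma 1 also shows that they exist for all time, although $\nabla g_i$ is merely continuous.

*Proposition 1:* Under the hypotheses of Theorem 1, every initial state and every choice of square-integrable histories generate a solution on $\mathbb R^+$, and its state trajectory is unique.

*Proof:* Let $\tau$ be the least positive delay, or $\tau=1$ if there is none. We first solve (3c) and (4) for $r_{ij}$ on $[0,\tau)$.

- If $T_{ij}>0$, then $\phi^\leftarrow_{ij}$ is given by the history, and $r_{ij}=(I-a_{ij}E)^{-1}(\sqrt2\phi^\leftarrow_{ij}-a_{ij}Ey_i)$. The inverse exists because $\xi^{\mathrm T}E\xi\le0$.
- If $T_{ij}=0<T_{ji}$, compute $r_{ji}$ first and use the same formula with $\phi^\leftarrow_{ij}=\phi^\to_{ji}$.
- If $T_{ij}=T_{ji}=0$, take for $r_{ij}=r_{ji}$ the weighted average in (6).

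The stacked state $X$ of all $x_i,y_i$ then obeys $\dot X=F(X)+w(t)$, with $F$ continuous and $w\in L^2$ known. Peano's theorem, applied to $X-\int_0^tw$, gives a local solution. The proof of (5) is valid on its interval of existence, so comparison with the constant solution bounds $X$. The solution therefore extends to $[0,\tau]$. Its outgoing signals are square integrable, so the construction can be repeated on successive intervals of length $\tau$. Uniqueness follows from (5) with $Y(0)=0$. $\square$

### B. Sharpness of the Gain Condition

*Proposition 2:* For every $\omega>0$ and $k<1-\omega$, there are data satisfying Assumptions 1–3 for which some solution does not converge to $z^*$.

*Proof:* On any connected graph, take zero delays, $d=l=1$, $g_i(z)=\omega z^2/2$, $A_i=\alpha\ne0$, and $b_i=0$. Then $z^*=0$. Let all agents have the same state, with $r_{ij}=y_i$. Then $\gamma_{ij}=0$, (4) holds, and the system reduces to
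$$\ddot x=-k\dot x-\omega(x+\dot x)-\alpha\lambda,\qquad\dot\lambda=\alpha(x+\dot x).$$
Eliminating $\lambda$ gives the equivalent equation
$$\dddot x+(k+\omega)\ddot x+(\omega+\alpha^2)\dot x+\alpha^2x=0 .$$
By the Routh–Hurwitz criterion, all of its solutions tend to zero only if $(k+\omega)(\omega+\alpha^2)>\alpha^2$. Since $k+\omega<1$, this fails for large $\alpha$. $\square$

### C. Integrator Chains

Suppose that $x_i^{(m_i)}=u_i$ with $m_i\ge2$. Write $\partial=d/dt$ and $p_i=(1+\partial)^{m_i-2}x_i$. Let $\hat u_i$ be the input produced by (2) and (4) when $(x_i,v_i)$ is replaced by $(p_i,\dot p_i)$, and set
$$u_i=\hat u_i-\sum_{\nu=0}^{m_i-3}\binom{m_i-2}{\nu}x_i^{(\nu+2)}. \tag{7}$$
This reduction follows the idea of [1, Sec. V-B], and $k=2$ gives the closed-loop system [1, (30)].

*Corollary 1:* Under the hypotheses of Theorem 1, the input (7) yields $x_i\to z^*$ and $x_i^{(\nu)}\to0$ for $1\le\nu\le m_i-1$.

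*Proof:* By (7), $\ddot p_i=\hat u_i$, so Theorem 1 gives $p_i+\dot p_i\to z^*$. Put $q_\nu=(1+\partial)^\nu(x_i-z^*)$. Then $q_{m_i-1}\to0$ and $\dot q_\nu=-q_\nu+q_{\nu+1}$, so $q_\nu\to0$ for all $0\le\nu\le m_i-1$ by downward induction. The error $x_i-z^*$ and its first $m_i-1$ derivatives are linear combinations of the $q_\nu$. $\square$

## VI. CONCLUSION

The main theorem of [1] follows from one inequality between pairs of solutions, applied to a constant solution and to a time shift. For $\omega$-strongly convex local functions, a feasible constraint, and a connected undirected graph, this gives convergence under all constant delays whenever $k\ge1-\omega$. The shift argument relies on time invariance and does not cover time-varying delays. The separate velocity-free protocol of [1, Sec. V-A] is not treated here.
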